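# Universally Near-Optimal Coded Apertures via Corrections in Quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the fundamental limit of coded aperture imaging with a finite, nonperiodic aperture in any dimension $d$, and show that binary apertures attain it. Both statements hold up to a factor in exposure time that depends only on $d$. The model is shift-invariant optics with white Gaussian noise, whose level accounts for thermal noise and background shot noise. The underlying theorem is that for every $q\in L^2([0,1]^d)$ there is a measurable set $E\subset[0,1]^d$ with $|\hat q|\le C_d\|q\|_2|\widehat{1_E}|$ at every point of $\mathbb R^d$. Consequently every gray mask can be simulated exactly by a binary one with a constant factor more exposure, whatever the scene prior, task or decoder. The same holds on every square pixel grid. The method also proves an operator form of the de Leeuw–Kahane–Katznelson theorem on every compact group, with gray masks and an absolute constant. The constants in these existence results are not computed.

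## 1. Introduction

A coded aperture camera replaces the lens by a patterned screen and recovers the scene by computation. The idea comes from high-energy astronomy [2, 3], where random holes were later superseded by uniformly redundant arrays [4]. In photography the pattern is usually finite and acts by ordinary convolution. Designers then search numerically for patterns whose transfer function stays away from zero, and ask whether gray levels are worth having [5, 6].

Building on [7], Ajjanagadde, Thrampoulidis, Yedidia and Wornell [1] characterized the best linear mean square error in a cyclic model, up to a constant factor in exposure. Their tool is Nazarov's form [9] of the theorem of de Leeuw, Kahane and Katznelson [8]: every square summable sequence is dominated by the Fourier coefficients of a bounded function. The resulting masks are gray, and are controlled only at the frequencies of the discrete Fourier transform. Binary masks, a continuous model and combinations with lenses are among the issues left open in [1].

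The coefficient theorem has many extensions [10], including to smooth functions [11] and to entries of bounded matrices [12]. Green [13] discusses its relation to large Fourier coefficients of sets. These results control a discrete family of scalars. On a continuum of frequencies, the closest results we know concern a constant target. They are the flat $\pm1$ polynomials of Balister, Bollobás, Morris, Sahasrabudhe and Tiba [14], which we use, and the ultraflat ones in a recent preprint [15], which we do not.

This paper makes three contributions.

First, we prove the coefficient theorem on $\mathbb R^d$, at every real frequency, with the indicator of a bounded set as the dominating function (Theorem 1). Theorem 2 is the version for pixelated binary masks.

Second, we deduce that in the white Gaussian noise model binary apertures are optimal for every imaging task, up to a factor $C_d$ in exposure. We also bound the exposure that a binary aperture needs in order to imitate a lens or any other shift-invariant optic (Corollary 1).

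Third, we prove the coefficient theorem on all compact groups, where Fourier coefficients are matrices and domination is an operator inequality (Theorem 3).

The proofs share one idea: enlarge a transfer function only by random corrections at right angles to it. The scheme of randomizing, truncating and repairing is that of [8]. Products of factors $1+it$ go back to Salem and Zygmund [16], and absorbing growing losses by quadratic convergence is familiar from Moser [17]. Rounding uses standard discrepancy theory [18, 19].

## 2. Model

We keep the far-field optics and the noise level of [1], but drop periodicity. Let $Q=[0,1]^d$ and $\hat q(\xi)=\int q(x)e^{-2\pi ix\cdot\xi}dx$.

An *optic* is a point spread function $0\le q\in L^2(Q)$ with transmissivity $\rho(q)=\int q\in(0,1]$. It is a *gray mask* if $q\le1$, and a *binary mask* if $q=1_E$. Its *concentration* is
$$\Gamma(q)=\textstyle\int q^2\big/\int q .$$
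Masks have $\Gamma\le1$, while a sharp lens has large $\Gamma$.

The scene is a known uniform background plus an unknown real $f\in L^2(\mathbb R^d)$. After exposure $t$ and subtraction of the background, the sensor records
$$y=t\,q*f+z .$$
Here $z$ is white Gaussian noise of level $t(W+J\rho(q))$. The constants $W,J\ge0$, not both zero, describe thermal and shot noise. The sensor sees the whole image, so a bounded sensor suffices for scenes in a fixed bounded window. The signal-to-noise profile is
$$s_{q,t}(\xi)=\frac{t|\hat q(\xi)|^2}{W+J\rho(q)}.\tag{1}$$

In the *pixelated* model, let $[n]=\{0,\dots,n-1\}$ and $N=n^d$. An optic is a nonnegative array on $[n]^d$ with $\rho=N^{-1}\sum q_k\in(0,1]$ and $\Gamma=\sum q_k^2/\sum q_k$. We observe $(t/N)\,q*f$ on $\mathbb Z^d$ in white Gaussian noise of variance $t(W+J\rho)/N$. The profile is (1) divided by $N$, where $\hat q(\xi)=\sum q_ke^{-2\pi ik\cdot\xi}$ on $\mathbb T=(\mathbb R/\mathbb Z)^d$. The error formula of [1] involves only the values of this profile at the points $j/n$.

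We compare cameras in Blackwell's sense, using a classical criterion [20]. Normalize two cameras as $\mathbf Af+z$ and $\mathbf A'f+z$, with unit noise. If $\|\mathbf Af\|\le\|\mathbf A'f\|$ for all $f$, then $\mathbf A=\mathbf M\mathbf A'$ for a contraction $\mathbf M$. Apply $\mathbf M$ to the second output and add independent Gaussian noise of covariance $\mathbf I-\mathbf M\mathbf M^*$. This *simulates* the first camera: it has exactly the same output law for every $f$. The condition is also necessary, since $\|\mathbf Af\|^2/2$ is the relative entropy between the outputs for $f$ and for $0$.

For convolutions, the condition says that one profile lies below the other almost everywhere. In particular, a mask whose transfer function has a single zero cannot simulate a zero-free one at any exposure.

A *task* consists of a loss function and either a prior or a class of scenes. Its *risk* is the Bayes or minimax risk over all randomized decoders. A camera that simulates another has no larger risk in any task.

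## 3. Results

The difficulty is the passage from isolated frequencies to all frequencies. The proof in [8] repairs each coefficient that is too small by adding a larger random one. On a continuum, the added term must fade out, and somewhere it is comparable to the old function. There the two can cancel. For $d=1$ a zero can be removed by perturbation, but for $d\ge2$ a nondegenerate zero has a winding number and survives every small perturbation. We therefore start from a function without zeros and never create one.

Let $I_j=j+[-\frac12,\frac12)^d$ for $j\in\mathbb Z^d$. In the pixelated model, the *cells* $n^{-1}I_j$, $j\in[n]^d$, partition $\mathbb T$. An *allocation* is a family $p_j\ge0$ with $\sum p_j\le1$. For an even allocation, the *ideal camera* is the convolution camera with profile
$$s_{p,t}=\frac{tp_j}{W+J}\quad\text{on }I_j .$$
In the pixelated model its profile is $tNp_j/(W+J)$ on the $j$th cell.

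### 3.1. Lower bound

For an array $x$ on $[n]^d$ and a function $A$ on $\mathbb T$, put
$$\tilde x=N^{-1/2}\hat x,\qquad \|A\|_*^2=\frac1N\sum_j\sup_{n^{-1}I_j}|A|^2 .$$
The following is a standard inequality of Plancherel–Pólya type.

**Proposition 1.** *For $q\in L^2(Q)$ and arrays $x$ on $[n]^d$,*
$$\sum_j\sup_{I_j}|\hat q|^2\le e^{\pi d}\|q\|_2^2,\qquad \|\tilde x\|_*^2\le e^{\pi d}\|\tilde x\|_2^2 .\tag{2}$$
*In either model, every optic $q$ has an even allocation $p$ with $s_{q,t}\le s_{p,\,e^{\pi d}\Gamma(q)t}$ for all $t,W,J$.*

*Proof.* Expand the exponential about the center of $Q$. For $\xi\in I_j$ this gives
$$|\hat q(\xi)|\le\sum_{\alpha\in\mathbb N^d}\frac{(\pi/2)^{|\alpha|}}{\alpha!}\left|\int_Qq(x)(2x-\mathbf 1)^\alpha e^{-2\pi ij\cdot x}dx\right| .$$
Minkowski's inequality and Parseval's identity give the first bound. The second follows in the same way from the discrete Parseval identity.

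Now take $p_j$ proportional to the supremum of $|\hat q|^2$ on the $j$th cube or cell, with sum one. The last claim follows from (2) and $\rho/(W+J\rho)\le1/(W+J)$. ∎

### 3.2. Upper bound

Up to a constant, (2) is the only obstruction, even for binary masks.

**Theorem 1.** *For each $d\ge1$ there is $c_d>0$ such that every allocation $p$ on $\mathbb Z^d$ admits a measurable set $E\subset Q$ with*
$$|\widehat{1_E}(\xi)|^2\ge c_d\,p_j\qquad\text{for all }j\in\mathbb Z^d\text{ and all }\xi\in I_j .$$

**Theorem 2.** *For each $d\ge1$ there is $c_d>0$ such that, for every $n$, every allocation $p$ on $[n]^d$ admits $a\in\{0,1\}^{[n]^d}$ with $|\hat a|^2\ge c_dN^2p_j$ throughout the $j$th cell, for all $j$.*

By (2) and Theorem 1, a function $w\ge0$ on $\mathbb R^d$ lies below a multiple of some $|\widehat{1_E}|$, $E\subset Q$, if and only if $\sum_j\sup_{I_j}w^2<\infty$. Applying them to $|\hat q|$ gives the inequality in the abstract.

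**Corollary 1.** *There is $C_d$ such that the following hold in both models of Section 2.*

*(a) For every optic $q$ there is a binary mask which, at exposure $C_d\Gamma(q)t$, simulates $q$ at exposure $t$, for all $t,W,J$. No mask can do so at an exposure below $\rho(q)\Gamma(q)t$.*

*(b) For any task, let $R_{\rm gray}(t)$, $R_{\rm bin}(t)$ and $R^*(t)$ be the infimal risks of gray masks, binary masks and ideal cameras. Then*
$$R^*(C_dt)\le R_{\rm gray}(t)\le R_{\rm bin}(t)\le R^*(t/C_d).$$

*Proof.* The masks of Theorems 1 and 2 have profile at least $s_{p,c_dt}$. With Proposition 1 this proves (b) and the first part of (a).

For the second part, integrate (1). We have $\int s_{q,t}\ge t\rho(q)\Gamma(q)/(W+J)$, whereas a mask at exposure $t'$ has integral at most $t'/(W+J)$. The pixelated integrals obey the same bounds. ∎

The rest of this subsection proves the two theorems. Write $|\xi|$ for the sup-norm distance from $\xi\in\mathbb T$ to $0$. We use the following terms for a nonzero real array $x$ on $[n]^d$.

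- It is *$\Lambda$-regular* if $|\tilde x(\xi)|\le(2+n|\xi-\zeta|)^\Lambda|\tilde x(\zeta)|$ for all $\xi,\zeta$. In particular $\tilde x$ has no zeros.
- Its *floor* is $\min|\tilde x|$.
- It has *margin* $\kappa$ if $x_k=0$ unless $k/n\in[\kappa,1-\kappa]^d$.
- If $0\le x\le1$, its *defect* is $N^{-1}\sum\min(x_k,1-x_k)$.
- It is a *$\Lambda$-mask* if $0\le x\le1$, it is $\Lambda$-regular, and $\rho(x)\ge1/\Lambda$.

Changing $|\tilde x|$ by a factor between two positive constants preserves regularity, with a larger $\Lambda$.

#### 3.2.1. Corrections in quadrature

The main step says that a regular array can be made to dominate any small target by a uniformly small change.

**Proposition 2.** *Given $d$, $\Lambda$, $\delta>0$ and $\kappa,\eta\in(0,\frac12]$, there are $\varepsilon>0$ and $\Lambda'$ such that the following holds for every $n$. Let $x$ be $\Lambda$-regular with margin $\kappa$, and let $\|A\|_*\le\varepsilon$. Then there is a real array $g$ with margin $\kappa/2$ and $\|g\|_\infty\le\delta$ such that $x+g$ is $\Lambda'$-regular and*
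$$|\tilde x+\tilde g|\ge\max\{(1-\eta)|\tilde x|,\ |A|\}.$$

We may assume that $\Lambda\ge d$ is an integer. For a parameter $L\in(0,1]$, call an even function $S:\mathbb T\to(0,\infty)$ a *weight* if
$$S(\xi)\le(1+Ln|\xi-\zeta|)^\Lambda S(\zeta)\quad\text{for all }\xi,\zeta .$$
The logarithm of a weight is $\Lambda Ln$-Lipschitz. The next lemma raises a weight while turning its phase at random, so that the increment has mean zero away from a few frequencies.

**Lemma 1.** *Let $S,B$ be weights and $\tau\ge1$. There are a weight $S'\ge\max(S,B)$ and a random odd function $\theta:\mathbb T\to\mathbb R$, with Lipschitz constant at most $C_1Ln/\tau$, such that*
$$\left(\mathbb E\Big|\sqrt N\int(S'e^{i\theta}-S)H\Big|^4\right)^{1/4}\le C_1e^{\tau^2}(\tau/L)^{d/2}\|B\|_2\tag{3}$$
*for every fixed measurable $H$ with $|H|\le1$. Here $C_1$ depends only on $d$ and $\Lambda$.*

*Proof. The modulus.* Define
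$$U(s)=\begin{cases}0,&s\le-\tau^2,\\ (s+\tau^2)^2/(4\tau^2),&|s|\le\tau^2,\\ s,&s\ge\tau^2.\end{cases}$$
Then $s_+\le U(s)\le(s+\tau^2)_+$ and $0\le U'\le1$. Also $\sqrt U$ is $1/(2\tau)$-Lipschitz. Put
$$u=\sqrt{U(\log(B/S))},\qquad S'=Se^{u^2}.$$
Thus $S'\ge\max(S,B)$, and $u$ is $\Lambda Ln/\tau$-Lipschitz.

The map $(\alpha,\beta)\mapsto\alpha+U(\beta-\alpha)$ is nondecreasing in each variable and commutes with adding a common constant. It is therefore 1-Lipschitz in the sup norm, so $S'$ is a weight.

Our $\theta$ will vanish where $u=0$. Elsewhere $S'\le e^{\tau^2}B$. Hence $D=S'e^{i\theta}-S$ satisfies
$$|D|\le2e^{\tau^2}B.\tag{4}$$
If $Ln/\tau<4$, take $\theta=0$, and (3) follows from (4). Otherwise fix an even integer $M\ge4$ in $[Ln/(2\tau),Ln/\tau]$.

*The phase.* Divide $\mathbb T$ into cubes $R$ of side $1/M$ with vertices in $M^{-1}\mathbb Z^d$. Since $M$ is even, $R\ne-R$. Choose smooth $\psi_R:\mathbb T\to[0,1]$, equal to $1$ on $R$ and to $0$ outside the concentric open cube of side $2/M$. Arrange that $|\nabla\psi_R|\le CM$ and $\psi_{-R}(\xi)=\psi_R(-\xi)$. At each point, at most $2^d$ of these functions are nonzero, and at least one equals $1$. There is therefore a unique $\sigma(\xi)\in[0,\pi/2)$ with
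$$\prod_R\cos(\sigma\psi_R)=e^{-u^2}.\tag{5}$$

The function $\sigma$ is even, and it tends to $0$ with $u$ because $\cos\sigma\ge e^{-u^2}$. On $\{u>0\}$ it is locally Lipschitz by the implicit function theorem, and almost everywhere
$$\Big(\sum_R\psi_R\tan(\sigma\psi_R)\Big)\nabla\sigma=2u\nabla u-\sigma\sum_R\tan(\sigma\psi_R)\nabla\psi_R .$$
The coefficient on the left is at least $\tan\sigma$. By (5), $u^2\le-2^d\log\cos\sigma\le2^{d-1}\tan^2\sigma$. Thus $|\nabla\sigma|\le C(|\nabla u|+M)$, and $\sigma$ is $CLn/\tau$-Lipschitz on $\mathbb T$.

Take uniform random signs $\omega_R$, independent except that $\omega_{-R}=-\omega_R$, and set
$$\theta=\sigma\sum_R\omega_R\psi_R .$$
This function is odd and has the required Lipschitz constant. By (5),
$$S'e^{i\theta}=S\prod_R\big(1+i\omega_R\tan(\sigma\psi_R)\big).$$
So $\mathbb ED(\xi)=0$ unless $\psi_R(\xi)\psi_{-R}(\xi)\ne0$ for some $R$. That forces $|2\xi|<2/M$, which confines $\xi$ to $4^d$ of the cubes.

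*The moment.* Let $Y_R=\int_RDH$. By (4), $|Y_R|\le\beta_R:=2e^{\tau^2}\int_RB$, and
$$\sum\beta_R^2\le4e^{2\tau^2}M^{-d}\|B\|_2^2 .$$
At most $4^d$ of the means $\mathbb EY_R$ are nonzero, so their sum has modulus at most $2^d(\sum\beta_R^2)^{1/2}$.

Each $Y_R$ shares a random sign with fewer than $2\cdot5^d$ others. The variables thus split into $2\cdot5^d$ classes, each mutually independent. Within a class, the sum of the $Y_R-\mathbb EY_R$ has fourth moment at most $3(4\sum\beta_R^2)^2$. Summing the $L^4$ norms over the classes proves (3). ∎

*Proof of Proposition 2. Preparation.* Let $m=\lfloor\kappa n/(2\Lambda+2)\rfloor+1$. Let $\mathcal K$ be the Jackson kernel of integral one proportional to
$$\prod_{l=1}^d\left(\frac{\sin\pi m\zeta_l}{\sin\pi\zeta_l}\right)^{2\Lambda+2}.$$
Its frequencies lie in $[-\kappa n/2,\kappa n/2]^d$. Each normalized factor is at most $Cm(1+m|\zeta_l|)^{-2\Lambda-2}$, so
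$$\int\mathcal K(\zeta)(1+n|\zeta|)^{2\Lambda}d\zeta\le C(d,\Lambda,\kappa).\tag{6}$$

Suppose $Z=(S/S_0)e^{i\Phi}$, where $S,S_0$ are weights and $\Phi$ is real and $2C_1Ln$-Lipschitz. Then
$$\left|\frac{Z(\xi-\zeta)}{Z(\xi)}-1\right|\le(1+Ln|\zeta|)^{2\Lambda}-1+2C_1Ln|\zeta|\le(1+2C_1)L(1+n|\zeta|)^{2\Lambda}.$$
By (6) we can fix $L$, independently of $n$, so that every such $Z$ satisfies
$$|\mathcal K*Z-Z|\le\tfrac\eta2|Z|.\tag{7}$$
From now on, constants may depend on $d,\Lambda,\delta,\kappa,\eta$.

The function $S_0(\xi)=\inf_\zeta|\tilde x(\zeta)|(1+Ln|\xi-\zeta|)^\Lambda$ is a weight. Regularity gives
$$S_0\le|\tilde x|\le(2/L)^\Lambda S_0.\tag{8}$$

Any $V$ with $\|V\|_*\le\alpha$, where $\alpha>0$, has an *envelope*: a weight $B\ge|V|$ with $\|B\|_2\le C\alpha$. Indeed, take
$$B(\xi)=\sup_\zeta\big(\alpha+|V(\zeta)|+|V(-\zeta)|\big)(1+Ln|\xi-\zeta|)^{-\Lambda}.$$
To estimate its norm, bound the squared supremum by a sum over cells and use $\int(1+Ln|\xi|)^{-2\Lambda}d\xi\le C/N$.

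*One round.* Let $B_1$ be an envelope of $2A$, so that $\|B_1\|_2\le\varepsilon_1:=C\varepsilon$. Put $\Phi_0=0$ and $Z_0=1$.

In round $\nu\ge1$ we are given a weight $B_\nu$ with $\|B_\nu\|_2\le\varepsilon_\nu$. Apply Lemma 1 to $S_{\nu-1}$ and $B_\nu$ with $\tau=\nu^2$, obtaining $S_\nu$ and $\theta_\nu$. Set
$$\Phi_\nu=\Phi_{\nu-1}+\theta_\nu,\qquad Z_\nu=\frac{S_\nu}{S_0}e^{i\Phi_\nu},\qquad \tilde h_\nu=\tilde x\cdot\big(\mathcal K*(Z_\nu-Z_{\nu-1})\big).$$
Since $\sum\nu^{-2}<2$, (7) applies to $Z_\nu$. The array $h_\nu$ has margin $\kappa/2$. It is real because $Z_\nu(-\xi)=\overline{Z_\nu(\xi)}$.

By Fourier inversion, $h_\nu(k)=\sqrt N\int(S_\nu e^{i\theta_\nu}-S_{\nu-1})H_k$, where
$$H_k(\zeta)=\frac{e^{i\Phi_{\nu-1}(\zeta)}}{S_0(\zeta)}\int\mathcal K(\xi-\zeta)\,\tilde x(\xi)\,e^{2\pi ik\cdot\xi}d\xi .$$
This function does not depend on $\theta_\nu$, and $|H_k|\le C$ by (6) and (8). By (3) we can therefore fix $\theta_\nu$ so that
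$$N^{-1}\sum_kh_\nu(k)^4\le\big(Ce^{\nu^4}\nu^d\varepsilon_\nu\big)^4 .$$

Write $h_\nu=g_\nu+r_\nu$, where $g_\nu$ keeps the entries of modulus at most $\delta2^{-\nu}$. Then $r_\nu^2\le(2^\nu/\delta)^2h_\nu^4$, so
$$\|\tilde r_\nu\|_2\le C2^\nu e^{2\nu^4}\nu^{2d}\varepsilon_\nu^2 .$$
Using (2), choose an envelope
$$B_{\nu+1}\ge2^{\nu+2}\eta^{-1}|\tilde r_\nu|,\qquad \|B_{\nu+1}\|_2\le\varepsilon_{\nu+1}:=e^{C\nu^4}\varepsilon_\nu^2 .$$

*Conclusion.* In round $\nu$, the quantity $2^{-\nu}\log\varepsilon_\nu$ increases by $C\nu^42^{-\nu-1}$, which is summable. So $\varepsilon_\nu\le\exp(-2^\nu)$ for all $\nu$ if $\varepsilon$ is a small enough constant. Since $\|\tilde r_\nu\|_\infty\le\sqrt N\|\tilde r_\nu\|_2\to0$, we can stop at a round $\ell$ with $\|\tilde r_\ell\|_\infty\le\frac\eta4\min S_0$.

Let $g=\sum_{\nu\le\ell}g_\nu$. It has margin $\kappa/2$, satisfies $\|g\|_\infty\le\delta$, and
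$$\tilde x+\tilde g=\tilde x\,(\mathcal K*Z_\ell)-\sum_{\nu\le\ell}\tilde r_\nu .$$
For $\nu<\ell$ we have $|\tilde r_\nu|\le\eta2^{-\nu-2}B_{\nu+1}\le\eta2^{-\nu-2}S_\ell$. Thus the last sum has modulus at most $\frac\eta2S_\ell$. By (8),
$$\max(|\tilde x|,S_\ell)\le|\tilde xZ_\ell|\le(2/L)^\Lambda S_\ell .$$
With (7) this gives $|\tilde x+\tilde g-\tilde xZ_\ell|\le\eta|\tilde xZ_\ell|$. The required lower bound follows because $S_\ell\ge B_1\ge2|A|$. Regularity follows because $|\tilde x+\tilde g|$ is comparable to the weight $S_\ell$. ∎

#### 3.2.2. Pixelated masks

We use two published results.

**(F)** [14, Theorem 1.1] There are absolute constants $c_0,C_0>0$ such that, for every $m\ge3$, some $x\in\{\pm1\}^m$ satisfies $c_0\sqrt m\le|\hat x|\le C_0\sqrt m$ everywhere.

**(S)** [18]; see also [14, Corollary 4.2]. For every $M\times r$ matrix with entries in $[-1,1]$ and $r\le M$, some sign vector has an image of sup norm at most $C\sqrt{r\log(2M/r)}$.

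The digit-by-digit method of [19] turns (S) into a rounding lemma.

**Lemma 2.** *If $0\le y\le1$ has defect at most $\delta>0$, there is a binary $a$ with $N^{-1}\|a-y\|_1\le2\delta$ and $\|\tilde a-\tilde y\|_\infty\le C_2\delta^{1/4}$, where $C_2$ depends only on $d$.*

*Proof.* By Bernstein's inequality, the supremum of the transform of an array on $[n]^d$ is at most twice its maximum on the grid of spacing $1/(8dn)$. Apply (S) to real and imaginary parts on this grid, and use $\log s\le2\sqrt s$. It follows that any $r$ pixels can be given signs whose transform is everywhere at most $C(rN)^{1/4}$ in modulus.

Let $b$ be a nearest binary array to $y$, and write $y=b+(1-2b)u$. Then $0\le u\le1$ and $\sum u_k\le\delta N$. Round $u$ down to multiples of $2^{-\ell}$, with $\ell$ so large that $\tilde y$ moves by at most $\delta^{1/4}$.

For $\nu=\ell,\dots,1$, change each entry of $u$ that is an odd multiple of $2^{-\nu}$ by $\pm2^{-\nu}$. Choose the signs of the resulting changes in $y$ as in the first paragraph. Reverse all of them if necessary, so that $\sum u_k$ does not increase. At most $2^\nu\delta N$ entries change in step $\nu$, so $\tilde y$ moves by at most $C2^{-\nu}(2^\nu\delta)^{1/4}$. These errors sum to $C\delta^{1/4}$.

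The final $u$ is binary. Both it and the initial $u$ have sum at most $\delta N$, which gives the $\ell^1$ bound. ∎

**Proposition 3.** *Given $d$, $\varphi>0$ and $\eta\in(0,\frac12]$, there is $\delta_0>0$ with the following property. For all $\kappa,\Lambda$ there are $\varepsilon>0$ and $\Lambda'$ such that the next statement holds for every $n$.*

*Let $x$ be a $\Lambda$-mask with margin $\kappa$, floor at least $\varphi$ and defect at most $\delta_0$, and let $\|A\|_*\le\varepsilon$. Then some binary $\Lambda'$-mask $a$ satisfies*
$$N^{-1}\|a-x\|_1\le\eta,\qquad|\tilde a|\ge\max\{(1-\eta)|\tilde x|,\ |A|\}.$$

*Proof.* Choose $\delta_0\le\eta/8$ with $C_2(3\delta_0)^{1/4}\le\eta\varphi/8$.

Let $\chi_0$ be a smooth function with values in $[0,1]$, compactly supported in $(0,1)^d$ and equal to $1$ on $[\kappa/2,1-\kappa/2]^d$. Put $\chi_k=\chi_0(k/n)$. Poisson summation, regularity and $\tilde x(0)\ge\sqrt N/\Lambda$ give
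$$|\tilde\chi(\zeta)|\le C\sqrt N(2+n|\zeta|)^{-\Lambda}\le C\Lambda|\tilde x(\zeta)| .$$
So we can fix $\delta\le\delta_0$, independent of $n$ and $x$, with $\delta|\tilde\chi|\le\eta|\tilde x|/8$.

Apply Proposition 2 with parameters $\delta$, $\eta/4$ and target $2A$. Write $F=\tilde x+\tilde g$. Since $|g|\le\delta\chi$, the array
$$y=\frac{x+g+\delta\chi}{1+2\delta}$$
has values in $[0,1]$ and is within $2\delta$ of $x$ entrywise. Its defect is at most $3\delta_0$. Round it to $a$ by Lemma 2. Then $N^{-1}\|a-x\|_1\le8\delta_0\le\eta$. Using $|\tilde x|\le2|F|$,
$$|\tilde a-F|\le\tfrac\eta8|\tilde x|+\delta|\tilde\chi|+2\delta|F|\le\tfrac{3\eta}4|F| .$$
This gives the lower bound on $|\tilde a|$ and the regularity of $a$. At $\xi=0$ the lower bound gives $\rho(a)\ge\rho(x)/2$. ∎

We now need masks to start from. Their floor must stay fixed as their defect tends to zero. For Theorem 1 they must also be almost fully open.

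**Lemma 3.** *For each $d$ and $\gamma\in(0,\frac12]$ there is $\varphi>0$ with the following property. For every $\delta>0$ there is $\Lambda$ such that, for all large $m$, some $\Lambda$-mask $v$ on $[m]^d$ has $\rho(v)\ge1-\gamma$, floor at least $\varphi$ and defect at most $\delta$.*

*Proof.* We treat $d=1$ and $\delta\le\gamma/4$, and find $v$ within $2\delta$ of a binary array entrywise. Its $d$th tensor power is then $d\Lambda$-regular, with floor at least $\varphi^d$, transmissivity at least $1-d\gamma$ and defect at most $2d\delta$. The lemma follows by renaming the parameters.

Let $x$ be a sequence from (F), placed on a central interval $I\subset[m]$ of length $\lfloor\gamma m/2\rfloor$ and extended by zero. For large $m$ it has margin $1/4$ and floor at least $c_0\sqrt\gamma/2$. It is regular with an absolute constant.

The target $A(\xi)=8\sqrt m/(T+m|\xi|)$ satisfies $\|A\|_*^2\le C/T$ for $T\ge1$. Fix $T$ so large that Proposition 2 applies with $\delta$ and $\eta=1/2$. We obtain $g$, and $F=\tilde x+\tilde g$ satisfies $|F|\ge\max(|\tilde x|/2,A)$.

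Put $\ell=\lfloor m/(4T)\rfloor$. For $\alpha,\beta\in[-\delta,\delta]$, define
$$w=x+g+(2+2\delta)1_{[m]}-1_I+\alpha1_{[0,\ell)}+\beta1_{[\ell,2\ell)},\qquad v=\frac w{2+4\delta}.$$
Let $b$ be the binary array equal to $(1+x)/2$ on $I$ and to $1$ elsewhere. Then $0\le w-2b\le4\delta$. Hence $0\le v\le1$, $|v-b|\le2\delta$ and $\rho(v)\ge1-\gamma$.

*High frequencies.* Suppose $m|\xi|\ge T$. The coefficients of the four indicators have total modulus at most $4$, so they contribute at most $2/(\sqrt m|\xi|)\le A/2$ to $\tilde w$. Thus
$$\tfrac12|F|\le|\tilde w|\le\tfrac32|F| .$$

*Low frequencies.* The function $\Psi(s)=\hat w(s/m)/m$ is $10$-Lipschitz, and $\Psi(0)\ge1$. So $|\Psi|\ge1/2$ for $|s|\le1/20$. For $s\in[1/20,T]$, the part of $\Psi(s)$ that depends on $\alpha,\beta$ is
$$\Big(\frac1m\sum_{k<\ell}e^{-2\pi iks/m}\Big)\big(\alpha+\beta e^{-2\pi i\ell s/m}\big).$$
Here $1/(160T)\le\ell s/m\le1/4$, and the first factor has modulus at least $1/(12T)$. The affine map $(\alpha,\beta)\mapsto\Psi(s)$ therefore has Jacobian of modulus at least $cT^{-3}$.

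Choose $\alpha,\beta$ independently and uniformly. For each such $s$, the event $|\Psi(s)|\le11\mu$ has probability at most $CT^3\delta^{-2}\mu^2$. Take a union bound over a $\mu$-net of at most $2T/\mu$ points. For a small $\mu$ independent of $m$, some choice gives $|\Psi|\ge\mu$ on $[0,T]$, and by conjugation on $[-T,T]$. Thus, for $m|\xi|\le T$,
$$\mu\sqrt m\le|\tilde w|\le3\sqrt m,\qquad4\sqrt m/T\le|F|\le2\sqrt m .$$

In both ranges $|\tilde w|/|F|$ lies between positive constants independent of $m$, so $v$ is regular. Once $\mu\sqrt m\ge c_0$, its floor is at least $c_0\sqrt\gamma/24$, which does not depend on $\delta$. ∎

*Proof of Theorem 2.* For large $n$, place a mask from Lemma 3, with $\gamma=1/2$ and $m=\lfloor n/2\rfloor$, at the center of $[n]^d$. It has margin $1/5$ and floor at least $3^{-d/2}\varphi$. Take its defect small enough for Proposition 3 with this floor and $\eta=1/2$. We obtain $\varepsilon_1,\varphi_1,\Lambda_1$, depending only on $d$, such that:

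$(\ast)$ For all large $n$ and all $A$ with $\|A\|_*\le\varepsilon_1$, some binary $\Lambda_1$-mask $a$ has $|\tilde a|\ge\max(\varphi_1,|A|)$.

Take $A=\varepsilon_1\sqrt{Np_j}$ on the $j$th cell. For the finitely many remaining $n$, use a single open pixel and decrease $c_d$. ∎

#### 3.2.3. Continuous apertures

Theorem 1 does not follow from Theorem 2 by a direct limit. Weak limits of binary masks may be gray, and square pixels put zeros into the transform beyond their own frequency band. Instead we refine a single mask repeatedly. Each refinement changes little area, nearly preserves the old band, and takes care of a new one.

*Proof of Theorem 1.* Let $P=c\sqrt{p_j}$ on $I_j$, with $c=c(d)>0$ to be fixed.

*From arrays to functions.* Given a mask $a$ on $[n]^d$ and a pitch $h$ with $\frac12\le nh\le1$, let $a^h$ be the corresponding step function on the cube of side $nh$ concentric with $Q$. Then
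$$|\widehat{a^h}(\xi)|=(nh)^dN^{-1/2}\,|\tilde a(h\xi)|\,|\widehat{1_Q}(h\xi)|.\tag{9}$$
On the band $\mathcal B(h)=[-\frac1{2h},\frac1{2h})^d$, the last factor is at least $2^{-d}$.

For $\Omega\subset\mathcal B(h)$, define $A_\Omega$ on $\mathbb T$ by
$$A_\Omega(h\xi)=2\cdot4^d\sqrt N\,P(\xi)1_\Omega(\xi),\qquad\xi\in\mathcal B(h).$$
By (9), $|\tilde a|\ge A_\Omega$ implies $|\widehat{a^h}|\ge2P$ on $\Omega$. Since $h\le1/n$, each $hI_j$ meets at most $2^d$ cells. Hence, with $C$ depending only on $d$,
$$\|A_\Omega\|_*^2\le Cc^2\sum_{j:\,I_j\cap\Omega\ne\emptyset}p_j.\tag{10}$$
Fix $c$ so that $Cc^2\le\varepsilon_1^2$.

*The constants.* Put $\eta_\nu=2^{-d-\nu-4}$. Starting from $(\ast)$, we define $\varphi_\nu,\Lambda_\nu,\varepsilon_\nu$ for all $\nu$ before choosing any grid size. Given $\varphi_\nu$ and $\Lambda_\nu$, proceed as follows.

1. Lemma 3 with $\gamma=\eta_\nu$ gives a floor $\varphi'$. Put $\varphi=2^{-d}\varphi_\nu\varphi'$.
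2. Proposition 3 with $\varphi$ and $\eta_\nu$ gives $\delta_0$.
3. Lemma 3 with defect $\delta_0$ gives a constant $\Lambda''$.
4. Proposition 3 with $\kappa=\eta_\nu/2$ and $\Lambda=2^{d+1}\Lambda_\nu+\Lambda''$ gives $\varepsilon_{\nu+1}$ and $\Lambda_{\nu+1}$. Put $\varphi_{\nu+1}=\varphi/2$.

*The masks.* We construct binary $\Lambda_\nu$-masks $a_\nu$ on $[n_\nu]^d$, with floor at least $\varphi_\nu$ and pitch $h_\nu$. Each pitch will be chosen so small that
$$Cc^2\sum_{j:\,I_j\not\subset\mathcal B(h_\nu)}p_j\le\varepsilon_{\nu+1}^2.\tag{11}$$
To begin, take $n_1$ large and $h_1=1/(2n_1)$. Apply $(\ast)$ to $A_\Omega$ with $\Omega=\mathcal B(h_1)$.

Given $a_\nu$, take the mask $v$ on $[m]^d$ from step 3, with $m\ge2$ large, and put $h_{\nu+1}=h_\nu/m$. Replace every open pixel of $a_\nu$ by a copy of $v$ and every closed pixel by zeros. Then pad each side with $\lceil\eta_\nu n_\nu m\rceil$ zeros. This gives a mask $x$ of side $n_{\nu+1}$, where
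$$n_\nu m\le n_{\nu+1}\le(1+3\eta_\nu)n_\nu m .$$
Since $\prod(1+3\eta_\nu)\le2$, all the lengths $n_\nu h_\nu$ stay in $[\frac12,1]$.

We have $|\hat x(\zeta)|=|\hat a_\nu(m\zeta)|\,|\hat v(\zeta)|$. It follows that $x$ is $(\Lambda_\nu+\Lambda'')$-regular with floor at least $\varphi$. It also has margin $\eta_\nu/2$, defect at most $\delta_0$ and transmissivity at least $2^{-d-1}/\Lambda_\nu$. By (10) and (11), Proposition 3 applies to $x$ and $A_\Omega$ with $\Omega=\mathcal B(h_{\nu+1})\setminus\mathcal B(h_\nu)$. Call the result $a_{\nu+1}$.

*The limit.* Write $1_{E_\nu}=a_\nu^{h_\nu}$. On the part of the band added at stage $\nu$, we have $|\widehat{1_{E_\nu}}|\ge2P$.

We next bound the loss on the old band. Passing from $1_{E_\nu}$ to $x^{h_{\nu+1}}$ replaces $1_Q$ in (9) by the step function $v^{1/m}$. Since $\|v^{1/m}-1_Q\|_1\le\eta_\nu$, the modulus on $\mathcal B(h_\nu)$ is multiplied by at least $1-2^d\eta_\nu$. Passing from $x$ to $a_{\nu+1}$ multiplies it by at least $1-\eta_\nu$. Therefore
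$$|\widehat{1_{E_{\nu+1}}}|\ge(1-\eta_\nu)(1-2^d\eta_\nu)\,|\widehat{1_{E_\nu}}|\quad\text{on }\mathcal B(h_\nu).$$
The product of all these factors exceeds $1/2$, so $|\widehat{1_{E_\nu}}|\ge P$ on $\mathcal B(h_\nu)$.

Each of the two passages changes the function by at most $\eta_\nu$ in $L^1$. Thus $1_{E_\nu}$ converges in $L^1$, necessarily to the indicator of a set $E\subset Q$. The transforms converge uniformly and the bands exhaust $\mathbb R^d$. Hence $|\widehat{1_E}|\ge P$ everywhere. ∎

### 3.3. Noncommutative symmetry

The transfer matrices in [1] are convolutions on a cyclic group. The principle behind their optimality holds with any compact group of symmetries. We use Haar probability measure.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every compact group $G$ and every real $q\in L^2(G)$, some continuous $a:G\to[0,1]$ satisfies*
$$\|q*f\|_2\le C\|q\|_2\,\|a*f\|_2\qquad\text{for all }f\in L^2(G).$$

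For abelian $G$ this is the classical theorem [8, 9]. In general the Fourier coefficients are matrices, and adding something large in a deficient direction damages another direction. For orthogonal unit vectors $u,v$ and large $s$, the matrix $I+suv^*$ has a singular value of about $1/s$. The correction in quadrature, $I+s(uv^*-vu^*)$, has none below $1$.

We recall the real Peter–Weyl theorem. The real space $L^2(G)$ is an orthogonal sum of blocks, each closed under convolution. Each block is identified with the $m\times m$ matrices over $\mathbb R$, $\mathbb C$ or $\mathbb H$ by $\hat h=\int h(x)\pi(x)dx$, for a unitary representation $\pi$. Its real dimension $n_\pi$ lies in $[m^2,4m^2]$. Write
$$\langle X\rangle=m^{-1}\operatorname{Re}\operatorname{tr}X,\qquad\|X\|_\circ^2=\langle X^*X\rangle .$$
Convolution becomes matrix multiplication, and for $h$ in the block
$$h(x)=n_\pi\langle\hat h\,\pi(x)^*\rangle,\qquad\|h\|_2^2=n_\pi\|\hat h\|_\circ^2.\tag{12}$$

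Let $\sigma(X)$ be the least singular value of $X$. For $K\ge1$, call $X$ *$K$-balanced* if $\|X\|_\circ\le K\sigma(X)$. The zero matrix is $1$-balanced.

**Lemma 4.** *Let $X$ be $K$-balanced, and let $B$ be any matrix of the same size. There is a random matrix $\Delta$ of mean zero such that:*

*(i) $\|(X+\Delta)v\|\ge\max(\|Xv\|,\|Bv\|)$ for all $v$;*

*(ii) $X+\Delta$ is $8K$-balanced, and $\|\Delta\|_\circ\le6K\|B\|_\circ$;*

*(iii) $(\mathbb E\langle\Delta Y\rangle^4)^{1/4}\le CK\|B\|_\circ/m$ for every unitary $Y$, with $C$ absolute.*

*Proof.* If $U$ is a uniformly random isometry into a space of dimension $r$, then for every fixed $Z$
$$\big(\mathbb E(\operatorname{Re}\operatorname{tr}UZ)^4\big)^{1/4}\le Cr^{-1/2}\|Z\|_{\rm HS}.\tag{13}$$
Indeed, by invariance the variable has the law of $\sum s_l\operatorname{Re}U_{ll}$, where $s_l$ are the singular values of $Z$. The joint law of the $U_{ll}$ is invariant under separate sign changes, and $\mathbb E|U_{ll}|^4\le3/r^2$. Expanding the fourth power gives (13).

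If $B=0$, take $\Delta=0$. Otherwise there are two cases.

*Large $B$.* Suppose $\|B\|_\circ>\sigma(X)/2$. Let $U$ be a uniformly random unitary, and put
$$S=(X^*X+B^*B+\|B\|_\circ^2I)^{1/2},\qquad\Delta=2US .$$
Then $\|(X+\Delta)v\|\ge2\|Sv\|-\|Xv\|\ge\|Sv\|$. This proves (i) and $\sigma(X+\Delta)\ge\|B\|_\circ$. Since $\|X\|_\circ\le2K\|B\|_\circ$, we have $\|S\|_\circ\le3K\|B\|_\circ$, which gives (ii). Then (13) gives (iii).

*Small $B$.* Suppose $0<\|B\|_\circ\le\sigma(X)/2$. Let $T_0$ be the positive square root of $(BX^{-1})^*BX^{-1}$, so that
$$\|T_0\|_\circ\le\|B\|_\circ/\sigma(X)\le\tfrac12 .$$
The eigenvectors of $T_0$ with eigenvalue above $1$ span a space $V$ of dimension at most $m/4$. Put $T=T_0P_V$, where $P_V$ is the orthogonal projection onto $V$.

The spectral subspace of $XX^*$ for eigenvalues at most $4\|X\|_\circ^2$ has codimension at most $m/4$. Its intersection $V'$ with $V^\perp$ thus has dimension at least $m/2$, and $\|P_{V'}X\|_{\rm op}\le2\|X\|_\circ$.

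Let $U:V\to V'$ be a uniformly random isometry, extended by zero on $V^\perp$. Set
$$\Theta=UT-TU^*,\qquad\Delta=\Theta X .$$
Since $\Theta^*=-\Theta$ and $TU=0$,
$$(I+\Theta)^*(I+\Theta)=I+T^2+UT^2U^* .$$
The right side dominates both $I$ and $T_0^2$. As $\|T_0Xv\|=\|Bv\|$, this proves (i).

Next, $\Delta=U(TX)-TU^*(P_{V'}X)$, where
$$\|TX\|_\circ\le\|B\|_\circ,\qquad\|T\|_\circ\|P_{V'}X\|_{\rm op}\le2K\|B\|_\circ .$$
So $\|\Delta\|_\circ\le3K\|B\|_\circ\le\frac32K\sigma(X)$. With $\sigma(X+\Delta)\ge\sigma(X)$ this proves (ii). For (iii), apply (13) to each of the two terms, using the same two bounds, $\dim V'\ge m/2$ and cyclicity of $\operatorname{Re}\operatorname{tr}$. ∎

*Proof of Theorem 3.* We may assume $q\ne0$. Scale it so that $\|q\|_2=\varepsilon_1$, a small absolute constant. Put $b_1=q$, and $X_0=0$ in every block.

In round $\nu$ we have a real function $b_\nu$ with $\|b_\nu\|_2\le\varepsilon_\nu$, and $8^{\nu-1}$-balanced matrices $X_{\nu-1}$. Apply Lemma 4 with $B=\hat b_\nu$, independently in all blocks. Only countably many of the $\Delta$ are nonzero. By (ii) they are the Fourier coefficients of a real $h_\nu\in L^2(G)$. Put $X_\nu=X_{\nu-1}+\hat h_\nu$.

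At each $x\in G$, the contributions of the blocks to $h_\nu(x)$ are independent and centered. By (12) and (iii), each has $L^4$ norm at most $C8^\nu\sqrt{n_\pi}\,\|\hat b_\nu\|_\circ$. Expand the fourth moment of finite sums, integrate over $G$ and apply Fatou's lemma. This yields a realization with
$$\|h_\nu\|_4\le C8^\nu\varepsilon_\nu .$$

Truncate $h_\nu$ at height $2^{-\nu}$, and approximate the truncation in $L^2$ by a continuous function with the same bound. We get $h_\nu=g_\nu+r_\nu$, with $g_\nu$ continuous and
$$|g_\nu|\le2^{-\nu},\qquad\|r_\nu\|_2\le2^{\nu+1}(C8^\nu\varepsilon_\nu)^2 .$$
Put $b_{\nu+1}=2^{\nu+1}r_\nu$. We may take $\varepsilon_{\nu+1}=e^{C\nu}\varepsilon_\nu^2$. As before, $\varepsilon_\nu\le\exp(-2^\nu)$ if $\varepsilon_1$ is small enough.

The series $\sum h_\nu$ and $\sum r_\nu$ converge in $L^2$. By (i), in each block $X=\lim X_\nu$ satisfies $\|Xv\|\ge\|\hat b_\nu v\|$ for all $\nu$ and $v$. The function $g=\sum g_\nu$ is continuous with $|g|\le1$, and
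$$\|\hat gv\|\ge\|Xv\|-\sum_\nu\|\hat r_\nu v\|\ge\tfrac12\|Xv\|\ge\tfrac12\|\hat qv\| .$$

Change the sign of $g$ if necessary so that $\int g\ge0$, and let $a=(1+g)/2$. The added constant affects only the trivial block, where it increases the coefficient. Hence $\|\hat av\|\ge\frac14\|\hat qv\|$ in every block. By (12) the theorem holds with $C=4/\varepsilon_1$ for real $f$. Complex $f$ follow by taking real and imaginary parts. ∎

## 4. Discussion and Future Work

Within the model of Section 2, aperture design reduces to dividing a unit of power among frequency cells, up to a constant factor in exposure. For a stationary scene with spectral density $D$, the linear mean square error per unit volume is $\int(1/D+s)^{-1}$. This decreases with the profile $s$ and is convex in the allocation, so the design problem is again one of waterfilling. Corollary 1 also covers nonstationary priors and nonlinear decoders, although the best allocation may then be hard to find.

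On the question raised in [1, 6], gray levels are worth at most a constant factor in exposure. The numerical example in [1] indicates that they can be worth something. For an optic that passes a fixed fraction of the light, the exposure factor needed to replace it by a mask is of order $\Gamma$. The ideal pixelated lens has $\Gamma=N$, in agreement with the comparison in [1].

Several limitations remain. Our proofs would give very poor numerical constants, so they do not improve on the $18.3$ dB of [1] in its own setting. We have not analyzed the running time of the pixelated construction. Our shot noise comes from a uniform background, and Poisson noise that depends on the unknown scene is not covered.

Two mathematical questions also remain. The set in Theorem 1 is only measurable, and we do not know whether it can be taken open with boundary of measure zero. The masks in Theorem 3 are gray, and we do not know whether binary masks suffice on every compact group.
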